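# The Smallest Normal Limit for Q-Learning With Nonrespondents

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When a positive fraction of patients have no treatment effect, Q-learning estimators need not be asymptotically normal. Hard thresholding, followed by a correction for the truncation bias, aims to recover the normal limit of an oracle who knows these nonrespondents. We ask whether any correction can do this at every fixed distribution and, if not, which variance can be attained. We show that an estimator with the oracle limit wherever a margin condition holds is not even root-$n$ consistent on a residual set of distributions. The smallest attainable variance is instead $\kappa^2$, the largest squared directional derivative of the target. Every estimator that is root-$n$ consistent at each distribution obeys this bound on a dense open set, and every locally uniformly root-$n$ estimator obeys it everywhere. We construct one estimator that attains the bound at all distributions, for any number of stages, under moment and nonsingularity conditions only. For first-stage treatment effects, it can strictly improve on the online one-step estimator.

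**KEYWORDS** Efficiency bound; Hard threshold; Nonregularity; Q-learning; Value function inference

## 1. Introduction

A dynamic treatment regime assigns treatments over time according to a patient's history. Q-learning estimates the optimal regime by backward regression, passing the maximum of each fitted Q-function to the preceding stage. This maximum is not differentiable for nonrespondents, the patients whose treatment effect is zero. If they have positive probability, the optimal value and the earlier-stage coefficients generally have no regular estimator (Hirano and Porter 2012), and the classical efficiency bound does not apply.

One group of remedies removes the fitted effects of apparent nonrespondents by thresholding, penalization or smoothing (Chakraborty, Murphy, and Strecher 2010; Moodie and Richardson 2010; Song et al. 2015; Whitehouse et al. 2026). Normal limits for such methods usually rest on a gap or margin condition. Zhu, Zeng, and Song (2019) took a different route. They imposed no margin condition, centered their limit theorems at a truncation bias, and estimated that bias from the fitted effects lying between two thresholds. Their construction raises the question of this article: can some bias correction deliver the oracle normal limit at every fixed law, and if not, what is the best normal limit?

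A second group of remedies is based on the online one-step estimator of Luedtke and van der Laan (2016, 2018). Its intervals are regarded as wide, and Shi, Lu, and Song (2020) shortened them by subagging. Existing optimality results do not say how far such improvements can go. Xu and Guo (2025) bounded the variance for the value within a class of asymptotically linear unbiased estimators. Local minimax bounds (Song 2014; Takatsu and Kuchibhotla 2024) and the known objections to oracle estimators (Leeb and Pötscher 2008) concern worst-case risk over laws that move with the sample size.

In this article, we answer both parts of the question for linear Q-learning with a fixed set of active variables.

* We give a lower bound $\kappa^2$ for the variance of a normal limit. It requires neither regularity, asymptotic linearity nor unbiasedness.
* We construct an estimator that attains the bound at every law simultaneously, with no margin condition.
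* We show that no estimator has the oracle limit at every law, even in a correctly specified Gaussian model.

The lower bound combines the Baire category theorem with a Neyman–Pearson comparison of the kind used by Bahadur (1964). Vovk (2009) also compared Gaussian tails to study superefficiency in regular models. The estimator uses the online scheme of Luedtke and van der Laan, and estimates a directional derivative by thresholding as in Laber et al. (2014) and Fang and Santos (2019). The new step is a shrinkage of the one-step gradient that reduces its norm to $\kappa$ without adding first-order bias.

Section 2 describes the estimator. Section 3 gives the bound and its attainment, and Section 4 gives the consequences for value estimation by thresholding. Section 5 contains examples and Section 6 a discussion. All proofs are in the Supplementary Material at the end.

## 2. Online Q-Learning With a Shrunken Gradient

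We observe independent copies $W_1,\dots,W_n$ of $W=(O_t,A_t,R_t)_{t=1}^T\sim P$. Here $O_t\in\mathbb R^{p_t-1}$ holds the covariates used at stage $t$, $A_t\in\{-1,1\}$ is the treatment and $R_t$ is the reward. Put $H_t=(1,O_t^\top)^\top$ and $Z_t=(H_t^\top,A_tH_t^\top)^\top$. The working Q-function is $Z_t^\top\theta_t$ with $\theta_t=(\beta_t,\psi_t)$, and its maximum is
$$Q_t^*(\theta)=H_t^\top\beta_t+|H_t^\top\psi_t|,\qquad Q^*_{T+1}=0.$$
We add a stage $0$ with $Z_0=1$ and $R_0=0$. Its coefficient $\theta_0=PQ_1^*$ is the value, and equals the optimal value when the models are correct.

Fix $s\in\{0,\dots,T-1\}$ and let $\theta=(\theta_s,\dots,\theta_T)\in\mathbb R^q$. The parameter $\theta(P)$ solves $Pf(W;\theta)=0$, where $f$ has blocks
$$f_t(W;\theta)=Z_t\{R_t+Q^*_{t+1}(\theta)-Z_t^\top\theta_t\},\qquad s\le t\le T.$$
The target is $\nu(P)=c^\top\theta(P)$, where $c=(c_s,0,\dots,0)\neq0$. Thus $s=0$ gives the value and $s=1$ gives the first-stage coefficients.

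For $t>s$, let $L_t\in\mathbb R^q$ contain $H_t$ in the position of $\psi_t$ and zeros elsewhere, so that $L_t^\top\theta=H_t^\top\psi_t$. A regime $d=(d_t)_{t>s}$ consists of functions $d_t(H_t)\in[-1,1]$. It determines a block triangular matrix $b_d=b_d(W)$ by
$$(b_du)_t=Z_tZ_t^\top u_t-Z_t\,(H_{t+1}^\top,\ d_{t+1}H_{t+1}^\top)\,u_{t+1},$$
with the second term absent for $t=T$.

We write $|\cdot|$ for the Euclidean norm and $\mathbb P_i$ for the empirical law of the first $i$ patients. We set $\operatorname{sgn}0=0$ and $\varrho_i=i^{-1/3}$. For each even $i$, carry out the following steps. Quantities with hats depend on $i$.

**Step 1.** Fit standard Q-learning to the first $i$ patients, giving $\hat\theta=\theta(\mathbb P_i)$ and $\hat d_t=\operatorname{sgn}(L_t^\top\hat\theta)$. Compute
$$\hat\Omega=\mathbb P_i\,f(W;\hat\theta)f(W;\hat\theta)^\top,\qquad \hat J=(\mathbb P_ib_{\hat d})^{-1}\hat\Omega^{1/2}.$$

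**Step 2.** Estimate the bound. For $u\in\mathbb R^q$, let $\hat d[u]_t$ equal $\hat d_t$ when $|L_t^\top\hat\theta|>\varrho_i|H_t|$, and $\operatorname{sgn}(L_t^\top u)$ otherwise. Set
$$\hat\kappa=\max_{|u|=1}\frac{|c^\top u|}{|\hat\Omega^{-1/2}(\mathbb P_ib_{\hat d[u]})u|}.$$

**Step 3.** Shrink the gradient. Form the positive semidefinite matrices
$$\hat S=\sum_{t>s}\mathbb P_i\big[L_tL_t^\top e^{-i(L_t^\top\hat\theta)^2}\big],\qquad 
\hat D=i\big\{(\hat\theta^\top\hat S\hat\theta)\hat S-\hat S\hat\theta\hat\theta^\top\hat S\big\},$$
and the ridge path
$$\hat a(\lambda)=(I+\lambda\hat J^\top\hat D\hat J)^{-1}\hat J^\top c .$$
Let $\hat\lambda$ be the smallest $\lambda\in[0,i]$ with $|\hat a(\lambda)|\le\hat\kappa$, or $i$ if there is none. Put $\hat a=\hat a(\hat\lambda)$.

**Step 4.** Evaluate on the next two patients. With $\hat f_j=\hat\Omega^{-1/2}f(W_j;\hat\theta)$ and $e_1$ the first coordinate vector, let
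$$X_i=c^\top\hat\theta+\tfrac12\hat a^\top(\hat f_{i+1}+\hat f_{i+2})+\tfrac12(\hat\kappa^2-|\hat a|^2)_+^{1/2}\,e_1^\top(\hat f_{i+1}-\hat f_{i+2}).\tag{1}$$
Set $X_i=0$ if $i=0$ or a required inverse does not exist. The estimator is
$$\tilde\nu_n=m^{-1}(X_0+X_2+\dots+X_{2m-2}),\qquad m=\lfloor n/2\rfloor .$$

Taking $\hat\lambda=0$ and dropping the last term of (1) gives the equally weighted online one-step estimator.

Step 3 rests on the following observation. For a nonrespondent, $L_t^\top\hat\theta=L_t^\top(\hat\theta-\theta)$ is an observed component of the estimation error. Two nonrespondents with vectors $L$ and $L'$ therefore supply a direction $(L'^\top\hat\theta)L-(L^\top\hat\theta)L'$ orthogonal to that error. The matrix $\hat D$ is a weighted sum of outer products of such directions, so shrinking along them lowers the variance and leaves the bias unchanged to first order.

The last term of (1) has conditional mean zero and keeps the conditional variance asymptotically constant. The threshold $\varrho_i$ enters only through $\hat\kappa$, and no pseudo-outcome is truncated.

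## 3. Theoretical Properties

We use two conditions.

(A1) $P|W|^4<\infty$.

(A2) The matrices $\Sigma_t=PZ_tZ_t^\top$, $s\le t\le T$, and $\Omega=Pf(W;\theta)f(W;\theta)^\top$ at $\theta=\theta(P)$ are nonsingular.

Let $\mathcal P$ be the set of all such laws, with the metric
$$\|P-P'\|=\int w^2\,d|P-P'|,\qquad w=(1+|W|)^2.$$
Let $\mathcal G\subset\mathcal P$ consist of the laws under which $R_T=Z_T^\top\theta_T+\epsilon$, with $\epsilon\sim N(0,1)$ independent of all coordinates of $W$ other than $R_T$. Below, $\mathcal M$ denotes either $\mathcal P$ or $\mathcal G$. Both are Baire spaces. A subset is *meagre* if it is a countable union of nowhere dense sets, and *residual* if its complement is meagre. Residual sets are dense.

**Remark 1.** In $\mathcal P$, the linear models may be misspecified. In $\mathcal G$, all Q-functions are correctly specified if $T=1$, or if $T=2$ and $H_1=1$.

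The nonrespondents at stage $t>s$ form the event $N_t=\{L_t^\top\theta=0\}$. Let $d[u]_t$ equal $\operatorname{sgn}(L_t^\top u)$ on $N_t$ and $\operatorname{sgn}(L_t^\top\theta)$ off $N_t$. Define
$$B_d=Pb_d,\qquad G(u)=B_{d[u]}u.$$
Block $t$ of $G(u)$ is $\Sigma_tu_t$ minus a Lipschitz function of $u_{t+1}$. Hence $G$ is a positively homogeneous bi-Lipschitz bijection of $\mathbb R^q$. Put
$$\Gamma(v)=c^\top G^{-1}(\Omega^{1/2}v),\qquad 
\kappa(P)=\max_{|v|=1}|\Gamma(v)|=\max_{u\ne0}\frac{|c^\top u|}{|\Omega^{-1/2}G(u)|}.\tag{2}$$

The function $\Gamma$ is the directional derivative of $\nu$ in standardized score coordinates. Standard Q-learning has the limit $\Gamma(\xi)$, where $\xi\sim N(0,I_q)$. Without nonrespondents, $\Gamma$ is linear and $\kappa^2$ is the usual efficiency bound.

We call an estimator $\hat\nu_n$ *locally bounded* at $P\in\mathcal M$ if, for some integer $K\ge2$ and all $P'\in\mathcal M$ near $P$,
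$$\Pr\nolimits_{P'}\{\sqrt n\,|\hat\nu_n-\nu(P')|\le K\}\ge 1/K\qquad\text{for all }n\ge K.\tag{3}$$
This is weaker than locally uniform root-$n$ consistency. We say that $\hat\nu_n$ *breaks down* at $P$ if $\sqrt n|\hat\nu_n-\nu(P)|\to\infty$ in probability along a subsequence, under the fixed law $P$.

**Theorem 1.** *Let $\hat\nu_n$ be any estimator, and let $\mathcal U\subset\mathcal M$ be the open set of laws at which it is locally bounded.*

*(i) For each $P\in\mathcal U$, there is a constant $K'$ such that, for all real $x$,*
$$\liminf_{n\to\infty}\Pr\nolimits_P\{\sqrt n\,|\hat\nu_n-\nu(P)|\ge\kappa(P)x-K'\}\ge1-\Phi(x).\tag{4}$$
*In particular, if $\sqrt n\{\hat\nu_n-\nu(P)\}\Rightarrow N(\mu,\sigma^2)$, then $\sigma^2\ge\kappa^2(P)$.*

*(ii) The estimator breaks down at every law outside $\mathcal U$, except for a meagre set. If it is root-$n$ consistent at each fixed law in $\mathcal M$, then $\mathcal U$ is dense.*

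**Remark 2.** Inequality (4) also constrains random standard errors. Suppose that, at $P\in\mathcal U$, $\sqrt n(\hat\nu_n-\nu)/\hat\sigma_n\Rightarrow N(0,1)$ and $\Pr_P(0<\hat\sigma_n\le\sigma)\to1$. Then $\sigma\ge\kappa(P)$.

The next theorem shows that the bound is sharp at all laws at once.

**Theorem 2.** *At every $P$ satisfying Conditions A1 and A2, the estimator $\tilde\nu_n$ is locally bounded, $\hat\kappa\to\kappa(P)$ in probability, and*
$$\sqrt n\{\tilde\nu_n-\nu(P)\}\Rightarrow N\big(0,\kappa^2(P)\big).$$

Consequently, $\tilde\nu_n\pm z_{\alpha/2}\hat\kappa/\sqrt n$, with $\hat\kappa$ computed at $i=n$, has limiting coverage $1-\alpha$ at every law in $\mathcal P$. Any proportion of nonrespondents is allowed at any stage, and the nonzero effects may accumulate at zero at any rate.

## 4. Optimal Value Estimation and the Truncation Bias

For a regime $d$, write $\sigma_d^2=c^\top B_d^{-1}\Omega B_d^{-\top}c$. An oracle who sets the fitted effects of the true nonrespondents to zero has the asymptotic variance
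$$\sigma_0^2=\sigma^2_{d[0]}.$$
This is the variance at which bias-corrected hard thresholding aims. We first compare it with $\kappa^2$.

**Proposition 1.** *Suppose that $P(N_t)=0$ for $t>s+1$. Put*
$$a_0=\Omega^{1/2}B_{d[0]}^{-\top}c,\qquad \omega=c_s^\top\Sigma_s^{-1}Z_s,\qquad \zeta=\Omega^{1/2}B_{d[0]}^{-\top}L_{s+1}.$$
*Then $|a_0|=\sigma_0$ and*
$$\Gamma(v)=a_0^\top v+P\big[\omega\,|\zeta^\top v|\,1_{N_{s+1}}\big].\tag{5}$$
*Moreover, $\kappa$ is the Hausdorff distance between $a_0+\mathcal Z_+$ and $\mathcal Z_-$, where*
$$\mathcal Z_\pm=\big\{P[\omega_\pm\,\delta(W)\,\zeta\,1_{N_{s+1}}]:|\delta|\le1\big\}$$
*and $\omega_\pm$ are the positive and negative parts of $\omega$.*

For the value in a single-stage study, $\omega=1$ and $\mathcal Z_-=\{0\}$. Then $\kappa^2=\max_d\sigma_d^2$, the maximum being over all ways of treating the nonrespondents. Thus the bound is the variance of the optimal regime that is hardest to evaluate. For a first-stage treatment effect, $\omega$ takes both signs, and $\kappa^2$ can be smaller than this maximum.

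We say that $P$ satisfies the margin condition if $P(0<|H_t^\top\psi_t|\le x)=O(x)$ as $x\downarrow0$, for each $t>s$.

**Theorem 3.** *Suppose that $p_{s+1}\ge2$.*

*(i) The laws that satisfy the margin condition and have $\kappa>\sigma_0$ are dense in $\mathcal M$.*

*(ii) Suppose that $\sqrt n\{\hat\nu_n-\nu(P)\}\Rightarrow N(0,\sigma_0^2(P))$ at every $P\in\mathcal M$ satisfying the margin condition. Then $\hat\nu_n$ breaks down on a residual subset of $\mathcal M$ consisting of laws without nonrespondents.*

*In particular, no estimator has the oracle limit at every law in $\mathcal M$.*

**Remark 3.** The theorem covers every threshold, bias correction and data-driven tuning rule. At the laws in (ii), any interval of length $O_P(n^{-1/2})$ containing $\hat\nu_n$ has coverage with limit inferior zero. Standard Q-learning is asymptotically normal and efficient at those same laws.

## 5. Examples

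The scores of the online one-step estimator have conditional variance $|\hat a(0)|^2+o_P(1)$ per patient. By Lemma 1 below, this converges in law to $|\nabla\Gamma(\xi)|^2$. When that limit is constant, it is the estimator's asymptotic variance, and the variance-stabilizing weights of Luedtke and van der Laan are asymptotically constant.

### 5.1. The Value in a Balanced Trial

Let $T=1$, let the model be saturated, and let $A_1$ be a fair coin independent of $O_1$. Suppose that the residual variance is a constant $\sigma^2>0$ and that $\operatorname{var}(Q_1^*)>0$. Then $\sigma_d^2=\operatorname{var}(Q_1^*)+\sigma^2(1+Pd_1^2)$, so
$$\kappa^2=\operatorname{var}(Q_1^*)+2\sigma^2=\sigma_0^2+P(N_1)\,\sigma^2 .$$
The excess over the oracle is the degree of nonregularity times the residual variance. The online one-step estimator attains $\kappa^2$ here. Therefore, every normal limit with smaller variance comes from an estimator that is not locally bounded.

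### 5.2. A First-Stage Treatment Effect

Let $T=2$, $H_1=1$, $O_2=A_1$ and $\nu=\psi_1$. Let $A_1,A_2$ be fair coins, $R_1\sim N(0,\tau^2)$ and $R_2\sim N(0,1)$, all independent. Then $\theta=0$ and, after relabeling coordinates,
$$\Gamma(v)=\tau v_1+v_2+\tfrac12(|v_3+v_4|-|v_3-v_4|).$$
The last term has absolute value $\min(|v_3|,|v_4|)$. Its gradient has norm $1$ almost everywhere, while its maximum on the unit circle is $1/\sqrt2$. This gives the following asymptotic variances.

| Oracle | Proposed estimator and lower bound | Online one-step |
|---|---|---|
| $\tau^2+1$ | $\tau^2+3/2$ | $\tau^2+2$ |

### 5.3. An Unbounded Reduction

Modify Section 5.2 by taking $\tau=1/k$, $A_1=(-1)^{Y_k}$ and $O_2=(2Y_k-k)/\sqrt k$, where $Y_k\sim\text{Bin}(k,1/2)$ and $k\ge2$. With $x=k/2-\sqrt k\,v_3/(2v_4)$,
$$\Gamma(v)=\tau v_1+2k^{-1/2}|v_4|\,E\{(-1)^{Y_k}|Y_k-x|\}.$$
For the forward difference $\Delta$, we have $E(-1)^{Y_k}g(Y_k)=-\frac12E(-1)^{Y_{k-1}}\Delta g(Y_{k-1})$. Applying this twice bounds the expectation above, in absolute value, by $\frac12\max_j\Pr(Y_{k-2}=j)=O(k^{-1/2})$. Hence $\kappa^2=O(k^{-2})$.

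Applying it once gives $|\partial\Gamma/\partial v_3|=\Pr(Y_{k-1}=\lfloor x\rfloor)$. By the local limit theorem, this is of exact order $k^{-1/2}$ for almost every $v$. Thus the limiting variance $|\nabla\Gamma(\xi)|^2$ of the unshrunken scores exceeds $\kappa^2$ by a factor of order at least $k$.

## 6. Discussion

We have identified the smallest variance of a normal limit for Q-learning with nonrespondents and attained it without a margin condition. The smaller variance sought by thresholding is a form of superefficiency. When the covariate law is unrestricted, it entails a loss of root-$n$ consistency at other fixed laws.

The results have several limits.

* The bound concerns normal limits and, through (4), the tails of other limits. It does not bound mean squared error or the length of an interval at one confidence level. In Section 5.2, standard Q-learning has a nonnormal limit with variance $\tau^2+2-2/\pi<\kappa^2$.
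* A residual set is large in the topological sense only. Theorem 3 is compatible with results proved under a margin condition or for covariates with finite support.
* The coverage following from Theorem 2 is pointwise. The estimator depends on the order of the patients, and we have not studied its finite-sample behavior.
* The number of active variables is fixed. If they are selected consistently from $p\gg n$ candidates, the normal limit carries over, because the resulting estimator equals $\tilde\nu_n$ with probability tending to one. A growing active set is not covered.

## Supplementary Material

### S.1. Preliminaries

Write $f(\theta')=f(W;\theta')$, $\theta=\theta(P)$ and $f=f(\theta)$. Constants $C$ may depend on $P$. In $Pf(\hat\theta)$, the estimate is held fixed. We have $\|b_d\|\le Cw$ and $|f(\theta')-f(\theta'')|\le Cw|\theta'-\theta''|$.

Let $F$ be any law, possibly empirical, with $Fw<\infty$ and nonsingular matrices $FZ_tZ_t^\top$. For every $\theta'$,
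$$(FZ_tZ_t^\top)\{\theta_t(F)-\theta_t'\}=Ff_t(\theta')+F\big[Z_t\{Q^*_{t+1}(\theta(F))-Q^*_{t+1}(\theta')\}\big].$$
Backward induction on $t$, and the triangular form of $b_d$, give
$$|\theta(F)-\theta'|\le C|Ff(\theta')|,\qquad \sup_d\|(Fb_d)^{-1}\|\le C.\tag{6}$$
Here $C$ depends only on the dimensions and on upper bounds for $Fw$ and $\|(FZ_tZ_t^\top)^{-1}\|$.

Hence $\theta(P)$ and $\Omega(P)$ are continuous, and $\mathcal P$ is open in the complete metric space of laws satisfying A1. Let $W_-$ denote $W$ without $R_T$. A law in $\mathcal G$ depends continuously on $\theta_T$ and the law of $W_-$, and both of these are continuous in $P$. So $\mathcal G$ is closed in $\mathcal P$, and both are Baire spaces.

Let $\chi(\delta)=\sum_{t>s}1\{0<|L_t^\top\theta|\le\delta|H_t|\}$. The identity
$$|L_t^\top(\theta+u)|-|L_t^\top\theta|=d[u]_t\,L_t^\top u$$
holds unless $0<|L_t^\top\theta|\le|u||H_t|$. Therefore
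$$|f(\theta+u)-f+b_{d[u]}u|\le C|u|\,w\chi(|u|).\tag{7}$$
By dominated convergence, $Pw\chi(\delta)\to0$ as $\delta\downarrow0$. Thus
$$Pf(\theta+u)=-G(u)+o(|u|).\tag{8}$$
By monotonicity in $\delta$ and the law of large numbers,
$$\mathbb P_i\,w\chi(\delta_i)=o_P(1)\quad\text{whenever }\delta_i=o_P(1).\tag{9}$$

### S.2. Proof of Theorem 1

*Paths.* In $\mathcal P$, use $dP_h=(1+hg)\,dP$, with $g$ bounded and $Pg=0$. In $\mathcal G$, perturb the law of $W_-$ in this way with a function $g_0$, and replace $\theta_T$ by $\theta_T+h\gamma$. The score is then $g=g_0+\epsilon Z_T^\top\gamma$.

In both cases the path is differentiable in quadratic mean, $\|P_h-P\|\to0$, and $P_hf=hP[fg]+o(h)$. By (6), $u_h=\theta(P_h)-\theta=O(h)$. By (8) and the Lipschitz bound on $f$,
$$0=P_hf(\theta+u_h)=hP[fg]-G(u_h)+o(h).$$
Hence $\{\nu(P_h)-\nu(P)\}/h\to c^\top G^{-1}(P[fg])$ as $h\downarrow0$.

Let $v$ attain the first maximum in (2), and put $g^*=v^\top\Omega^{-1/2}f$. Then $Pg^{*2}=1$ and $P[fg^*]=\Omega^{1/2}v$. In both models, $g^*$ is an $L_2(P)$ limit of the scores above. For $\mathcal G$, this is because $f_T=\epsilon Z_T$ and the other blocks of $f$ depend only on $W_-$. So paths with $Pg^2=1$ have absolute derivatives arbitrarily close to $\kappa$.

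*Part (i).* Let (3) hold near $P$. Fix $M>0$, and choose a path with $Pg^2=1$ and absolute derivative greater than $\kappa-1/M$. For large $n$, the event
$$\mathcal A_n=\{\sqrt n\,|\hat\nu_n-\nu(P)|\ge\kappa M-1-K\}$$
has probability at least $1/K$ under $P_{M/\sqrt n}$.

Under $P$, the log likelihood ratio of the two samples converges to $N(-M^2/2,M^2)$. By the Neyman–Pearson lemma, tests whose level tends to $\alpha$ along a subsequence have limiting power at most $\Phi\{\Phi^{-1}(\alpha)+M\}$ along it (van der Vaart 1998, Lemma 25.14 and Theorem 15.4). With $k_0=\Phi^{-1}(1-1/K)$, it follows that
$$\liminf_n\Pr\nolimits_P(\mathcal A_n)\ge1-\Phi(M+k_0).$$
This is (4) for $x=M+k_0$ and $K'=\kappa k_0+K+1$. For $x\le k_0$, (4) is trivial. A normal limit with $\sigma<\kappa$ would violate (4) for large $x$.

*Part (ii).* Let $\mathcal C_K$ be the set of $P'\in\mathcal M$ satisfying (3). If $P_j\in\mathcal C_K$ and $P_j\to P$ in $\mathcal M$, then for each $n\ge K$,
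$$1/K\le n\|P_j-P\|+\Pr\nolimits_P\big\{\sqrt n\,|\hat\nu_n-\nu(P)|\le K+\sqrt n\,|\nu(P_j)-\nu(P)|\big\}.$$
Letting $j\to\infty$ shows that $\mathcal C_K$ is closed.

The estimator breaks down exactly outside $\bigcup_K\mathcal C_K$, and $\mathcal U=\bigcup_K\operatorname{int}\mathcal C_K$. Each set $\mathcal C_K\setminus\operatorname{int}\mathcal C_K$ is nowhere dense, which proves the first assertion. If the estimator never breaks down, then $\mathcal U$ is residual and hence dense. ∎

### S.3. Proof of Theorem 2

Let $\mathcal E_i$ be the event that the $\mathbb P_i$-means of $w^2$, $Z_tZ_t^\top$, $f$ and $ff^\top$ are all within $\delta$ of their $P$-means. Put $\mathcal E_0=\emptyset$. On $\mathcal E_i$, (6) gives $|\hat\theta-\theta|\le C\delta$, and then $\|\hat\Omega-\Omega\|\le C\delta$.

Fix $\delta$ small. Then $\hat\theta$, $\hat\Omega^{\pm1}$, $\hat J^{\pm1}$, $\hat\kappa$ and $\sup_\lambda|\hat a(\lambda)|$ are bounded by a constant on $\mathcal E_i$. By the strong law, $\mathcal E_i$ holds for all large $i$ almost surely.

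Put $U_i=\sqrt i(\hat\theta-\theta)$ and $U=G^{-1}(\Omega^{1/2}\xi)$. Define
$$J(u)=B_{d[u]}^{-1}\Omega^{1/2},\qquad S(u)=\sum_{t>s}P\big[L_tL_t^\top e^{-(L_t^\top u)^2}1_{N_t}\big],$$
$$D(u)=\{u^\top S(u)u\}S(u)-S(u)uu^\top S(u),$$
$$a(\lambda,u)=\{I+\lambda J(u)^\top D(u)J(u)\}^{-1}J(u)^\top c.$$

Call $u$ *generic* if $P(L_t^\top u=0)=0$ for all $t>s$. Since $L_t\ne0$, Fubini's theorem shows that Lebesgue-almost every $u$ is generic. The Lipschitz map $G$ sends null sets to null sets, so $U$ has a density and is generic almost surely. By dominated convergence, $D$ is continuous everywhere, $J$ is continuous at generic points, and $G$ has derivative $B_{d[u]}$ there. In particular, $a(0,U)=\nabla\Gamma(\xi)$ almost surely.

**Lemma 1.** *As $i\to\infty$, we have $U_i\Rightarrow U$ and*
$$\hat\kappa=\kappa+o_P(1),\qquad \hat J=J(U_i)+o_P(1),\qquad \hat D=D(U_i)+o_P(1),$$
$$\sqrt i\,\hat\Omega^{-1/2}Pf(\hat\theta)=-\hat J^{-1}U_i+o_P(1).\tag{10}$$

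*Proof.* By (6), $U_i=O_P(1)$, and hence $\hat\Omega=\Omega+o_P(1)$. Half-spaces form a VC class and $\|b_d\|\le Cw$, so the uniform law of large numbers gives
$$\sup_u\|\mathbb P_ib_{d[u]}-B_{d[u]}\|=o_P(1).\tag{11}$$
Apply $\mathbb P_i$ to (7) with $u=\hat\theta-\theta$, and use $\mathbb P_if(\hat\theta)=0$, (9) and (11). This yields $G(U_i)=\sqrt i\,\mathbb P_if+o_P(1)$. Thus $U_i\Rightarrow U$.

With probability tending to one, $|\hat\theta-\theta|\le\varrho_i$. On this event, consider a trajectory with $\chi(2\varrho_i)=0$.

* On $N_t$, we have $\sqrt i\,L_t^\top\hat\theta=L_t^\top U_i$ and $|L_t^\top\hat\theta|\le\varrho_i|H_t|$.
* Off $N_t$, we have $|L_t^\top\hat\theta|>\varrho_i|H_t|\ge\varrho_i$, and $L_t^\top\hat\theta$ has the sign of $L_t^\top\theta$.

So $\hat d=d[U_i]$, and $\hat d[u]=d[u]$ for all $u$, on such trajectories. By (9) and (11),
$$\mathbb P_ib_{\hat d}=B_{d[U_i]}+o_P(1),\qquad \sup_u\|\mathbb P_ib_{\hat d[u]}-B_{d[u]}\|=o_P(1).$$
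Together with (6) and (8), these prove the claims on $\hat\kappa$ and $\hat J$, and (10).

For $\hat D$, put $\eta_t=\sqrt i\,L_t^\top\hat\theta$. The quantities $\hat S$, $\sqrt i\,\hat S\hat\theta$ and $i\hat\theta^\top\hat S\hat\theta$ are sums over $t$ of the empirical means of
$$L_tL_t^\top e^{-\eta_t^2},\qquad L_t\eta_te^{-\eta_t^2},\qquad \eta_t^2e^{-\eta_t^2}.$$
Each integrand is bounded by $Cw$, so trajectories with $\chi(2\varrho_i)>0$ contribute $o_P(1)$ by (9). The other trajectories off $N_t$ have $|\eta_t|>i^{1/6}$, and also contribute $o_P(1)$.

On $N_t$, we have $\eta_t=L_t^\top U_i$. There the law of large numbers holds uniformly over compact sets of values of $U_i$, because the integrands are continuous in $U_i$ and dominated. The three quantities therefore equal $S(U_i)$, $S(U_i)U_i$ and $U_i^\top S(U_i)U_i$, up to $o_P(1)$. ∎

The next lemma explains why shrinkage reaches the constant in the lower bound.

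**Lemma 2.** *For generic $u$, $\lim_{\lambda\to\infty}|a(\lambda,u)|\le\kappa$.*

*Proof.* Suppress $u$ in $J$, $S$ and $D$. The limit $a^*$ of $a(\lambda,u)$ is the orthogonal projection of $J^\top c$ onto the kernel of $J^\top DJ$. Put $y=Ja^*$. Then $Dy=0$ and $|a^*|^2=c^\top y$. We claim that, for some sign $\varsigma\in\{-1,1\}$,
$$G(\varsigma y)=\varsigma B_{d[u]}y.\tag{12}$$

This is immediate if there are no nonrespondents. Otherwise, $u^\top Su>0$ because $u$ is generic. Put $r=u^\top Sy/u^\top Su$. The equation $y^\top Dy=0$ gives
$$(y-ru)^\top S(y-ru)=0.$$
Hence $L_t^\top y=rL_t^\top u$ almost surely on $N_t$, for every $t>s$, with the same $r$. Choose $\varsigma$ with $\varsigma r\ge0$. Then $|L_t^\top(\varsigma y)|=\operatorname{sgn}(L_t^\top u)L_t^\top(\varsigma y)$ almost surely on $N_t$, which proves (12).

Since $B_{d[u]}y=\Omega^{1/2}a^*$, (2) and (12) give
$$|a^*|^2=|c^\top(\varsigma y)|\le\kappa\,|\Omega^{-1/2}G(\varsigma y)|=\kappa|a^*|.\qquad∎$$

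The tuning value $\hat\lambda$ may diverge, and Lemma 1 gives no rate for $\hat D$. The following lemma shows that the stopping rule in Step 3 makes a rate unnecessary.

**Lemma 3.** *With $\hat z=\hat J^{-1}U_i$,*
$$(|\hat a|^2-\hat\kappa^2)_+=o_P(1),\qquad \{\hat a(0)-\hat a\}^\top\hat z=o_P(1).$$

*Proof.* Let $\hat M=\hat J^\top\hat D\hat J$. Since $D(u)u=0$, Lemma 1 gives $\hat M\hat z=o_P(1)$. Also, $\hat a(0)-\hat a(\lambda)=\lambda\hat M\hat a(\lambda)$. So for every fixed $\Lambda$,
$$\sup_{\lambda\le\Lambda}|\{\hat a(0)-\hat a(\lambda)\}^\top\hat z|\le\Lambda\,|\hat a(0)|\,|\hat M\hat z|=o_P(1).\tag{13}$$
In an eigenbasis of $\hat M$, each coordinate of $\hat a(\lambda)$ keeps its sign and is nonincreasing in absolute value. Hence
$$|\hat a(\Lambda)-\hat a(\lambda)|^2\le|\hat a(\Lambda)|^2-|\hat a(\lambda)|^2\qquad\text{for }\lambda\ge\Lambda.\tag{14}$$

Fix $\varepsilon>0$. By Lemma 2, there is $\Lambda>0$ with $\Pr\{|a(\Lambda,U)|^2<\kappa^2+\varepsilon\}>1-\varepsilon$. By Lemma 1 and the continuous mapping theorem,
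$$|\hat a(\Lambda)|^2-\hat\kappa^2\Rightarrow|a(\Lambda,U)|^2-\kappa^2.$$
So for all large $i>\Lambda$, the event $|\hat a(\Lambda)|^2<\hat\kappa^2+\varepsilon$ has probability above $1-\varepsilon$. On this event there are two cases.

* If $\hat\lambda\le\Lambda$, then $\hat\lambda<i$, so $|\hat a|\le\hat\kappa$.
* If $\hat\lambda>\Lambda$, then $|\hat a(\lambda)|>\hat\kappa$ for all $\lambda<\hat\lambda$. By continuity and monotonicity, $\hat\kappa\le|\hat a|\le|\hat a(\Lambda)|$. Then (14) gives $|\hat a-\hat a(\Lambda)|^2<\varepsilon$.

In both cases $|\hat a|^2<\hat\kappa^2+\varepsilon$, and (13) gives
$$|\{\hat a(0)-\hat a\}^\top\hat z|\le\sqrt\varepsilon\,|\hat z|+o_P(1).$$
Since $\hat z=O_P(1)$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

*Asymptotic normality.* On $\mathcal E_i$, let
$$\rho_i=E(X_i\mid W_1,\dots,W_i)-\nu=c^\top(\hat\theta-\theta)+\hat a^\top\hat\Omega^{-1/2}Pf(\hat\theta),$$
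and let $\Delta_i=X_i-\nu-\rho_i$. Set both to zero off $\mathcal E_i$. Almost surely, $X_i-\nu=\rho_i+\Delta_i$ for all but finitely many even $i$.

By (10), Lemma 3 and the identity $c^\top U_i=\hat a(0)^\top\hat z$, we have $\sqrt i\rho_i=o_P(1)$. By (6), $\sqrt i|\rho_i|\le C\sqrt i|\mathbb P_if|$, which is bounded in $L_2$. Hence $E|\rho_i|=o(i^{-1/2})$ and $m^{-1/2}\sum_i\rho_i=o_P(1)$. Here and below, sums run over even $i\le2m-2$.

The $\Delta_i$ are martingale differences, and
$$|\Delta_i|\le C\{w(W_{i+1})+w(W_{i+2})\}.$$
The conditional Lindeberg condition therefore follows from A1. Given the first $i$ patients, $\hat f_{i+1}$ and $\hat f_{i+2}$ are independent and identically distributed, with covariance $I+o_P(1)$. Their sum and difference are uncorrelated. By Lemmas 1 and 3, the conditional variance of $\Delta_i$ is
$$\tfrac12\max(|\hat a|^2,\hat\kappa^2)+o_P(1)=\tfrac12\kappa^2+o_P(1).$$
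These conditional variances are bounded by a constant, so their average converges in $L_1$ to $\kappa^2/2$. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives $m^{-1/2}\sum_i\Delta_i\Rightarrow N(0,\kappa^2/2)$. Since $n/m\to2$, the stated limit follows.

*Local boundedness.* Keep the events $\mathcal E_i$ defined by $P$, and sample from a nearby law $P'$. Fix $\varepsilon>0$. We first find an even $i_0$ and a neighborhood of $P$ on which
$$\Pr\nolimits_{P'}\Big(\bigcap_{i\ge i_0}\mathcal E_i\Big)\ge1-\varepsilon.$$
Each function defining $\mathcal E_i$ is bounded by $Cw^2$. Split it according to whether $w\le r$. For the unbounded part, use the maximal inequality $\Pr_{P'}(\sup_i\mathbb P_ig>x)\le P'g/x$ for $g\ge0$, together with
$$P'[w^21_{\{w>r\}}]\le P[w^21_{\{w>r\}}]+\|P'-P\|.$$
The right side is as small as required for large $r$ and a small neighborhood. For the bounded part, use Hoeffding's inequality and a union bound over $i\ge i_0$.

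The sum $\sum_{i<i_0}X_i$ depends only on the first $i_0$ patients. Its law under $P'$ is within $i_0\|P'-P\|$ of its law under $P$ in total variation. After shrinking the neighborhood, it is therefore bounded by one constant with probability at least $1-\varepsilon$ throughout.

For the remaining terms, define $\rho_i$ and $\Delta_i$ under $P'$. By (6) with $\theta'=\theta(P')$, we have $E_{P'}|\rho_i|\le Ci^{-1/2}$. Also $E_{P'}\Delta_i^2\le C$, and both bounds are uniform in the neighborhood. Markov's inequality now gives a constant $K$ such that, throughout the neighborhood and for all $n\ge2$,
$$\Pr\nolimits_{P'}\{\sqrt n\,|\tilde\nu_n-\nu(P')|>K\}\le3\varepsilon.$$
Taking $\varepsilon=1/6$ proves (3). ∎

### S.4. Proof of Proposition 1

The vectors $G(u)$ and $B_{d[0]}u$ differ only in block $s$, where $G(u)$ has the extra term $-P[Z_s|L_{s+1}^\top u|1_{N_{s+1}}]$. Let $u=G^{-1}(\Omega^{1/2}v)$. Its blocks after $s$ agree with those of $B_{d[0]}^{-1}\Omega^{1/2}v$, so $L_{s+1}^\top u=\zeta^\top v$. Solving for block $s$ gives (5).

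The compact convex sets $\mathcal Z_\pm$ have support functions $v\mapsto P[\omega_\pm|\zeta^\top v|1_{N_{s+1}}]$. Thus $\Gamma$ is the difference of the support functions of $a_0+\mathcal Z_+$ and $\mathcal Z_-$. The Hausdorff distance between two compact convex sets is the largest absolute difference of their support functions on the unit sphere. ∎

### S.5. Proof of Theorem 3

*Removing nonrespondents.* Start from any $P\in\mathcal M$, and work through $t=T,\dots,s+1$. With probability $\varepsilon$, replace $R_t$ by $R_t+A_tH_t^\top\gamma$, where $|\gamma|\le1$. This moves the law by $O(\varepsilon)$ and changes $\psi_t$ to $\psi_t+\varepsilon\gamma$. It leaves the covariate law and the later coefficients unchanged. For $t=T$ in $\mathcal G$, change $\psi_T$ directly instead.

Choose the slope coordinates of the new $\psi_t$ first, making them nonzero when $t=s+1$. A distribution function has a finite derivative almost everywhere. So almost every choice of the intercept gives
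$$P(|H_t^\top\psi_t|\le x)=O(x).\tag{15}$$
Hence the laws satisfying (15) for all $t>s$, and having a nonzero slope at stage $s+1$, are dense. They have no nonrespondents.

*Part (i).* Given such a law, choose one trajectory with the following properties:

* $H_{s+1}^\top\psi_{s+1}=0$, and $H_t^\top\psi_t\neq0$ for $t>s+1$;
* $c_s^\top\Sigma_s^{-1}Z_s\ne0$;
* its rewards make $f_t=0$ for all $t>s$.

Mix this trajectory into the law with a small weight $\varepsilon$. In $\mathcal G$, also add standard normal noise to its last reward. The coefficients $\theta_t$ for $t>s$ are unchanged, and the margin condition holds. The only nonrespondents are the added patients, at stage $s+1$, and their weight $\omega$ is nonzero for small $\varepsilon$.

By (5), $\Gamma(v)=a_0^\top v\pm|a_1^\top v|$ for some $a_1\neq0$. Considering both $v$ and $-v$ gives
$$\kappa^2=\max(|a_0+a_1|^2,|a_0-a_1|^2)\ge\sigma_0^2+|a_1|^2>\sigma_0^2.$$

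*Part (ii).* By Theorem 1(i), the open set $\mathcal U$ contains none of the laws in part (i). These laws are dense, so $\mathcal U$ is empty. By Theorem 1(ii), the estimator breaks down on a residual set.

It remains to show that the laws without nonrespondents are residual. If $P_j\to P$, then
$$P_j\{H_t^\top\psi_t(P_j)=0\}\le\|P_j-P\|+P\{|H_t^\top\psi_t|\le|H_t|\,|\psi_t(P_j)-\psi_t|\}\to P(N_t).$$
So $P\mapsto\sum_{t>s}P(N_t)$ is upper semicontinuous, and its zero set is a countable intersection of open sets. This zero set is dense by (15), and hence residual. Intersecting the two residual sets completes the proof. ∎
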